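# RANDOM RELAXATION OF ISOTONE MAPS FROM AN ARBITRARY START: CONSTANT, PERIODIC AND APERIODIC DELAYS

Claude

*Autonomous unpublished manuscript*

## Introduction -

MIELLOU's mixed algorithm solves a quasi-variational inequality (Q.V.I.) by relaxation, the obstacle being read with a delay. His convergence result starts from a supersolution, and the shape of the delays is then immaterial. We ask what happens from an arbitrary start, when there is no contraction and there may be many solutions. A cyclic order can then loop forever, so we relax each of the $n$ unknowns at the rings of its own Poisson clock. The answer depends on how the delays vary, much more than on their size.

In § I we fix the model. The map is isotone on a bounded box and need not be continuous. The delays are deterministic, bounded and measured in real time, and they preserve the order of the readings.

In § II we treat **constant delays**, which may differ from link to link. From every start, the mean residual at time $T$ is $O(T^{-1/2})$. The constant is polynomial in the size of the system, the delays and the mean waiting times. On a finite grid, a fixed point is reached in expected time polynomial in these quantities and in the number of levels.

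In § III we treat **periodic delays**. The rate $T^{-1/2}$ persists, but the constant can be exponential. For Boolean unknowns, unit clock rates and one periodic delay, the worst expected time is polynomial in $n$ if the delay is constant, and is $e^{\Theta(n)}$ in every other case. For an obstacle frozen during periods of length $r$, as in the mixed algorithm, and a grid with $n+1$ levels, the worst time is polynomial if and only if $nr=O(\log n)$. Thus shortening the delays can slow the method exponentially.

In § IV we construct bounded **aperiodic delays**, and a discontinuous isotone map in three unknowns, for which the residual almost surely equals 1 during a positive fraction of the time.

## § I - BACKGROUND: the mixed algorithm; random relaxation with delays; a measure of stabilisation

Vectors are ordered componentwise. Consider the problem

$$\text{find } 0\le u\le\Phi(u)\ \text{ such that }\ (\mathcal A(u)-f,\,v-u)\ge0\ \text{ whenever } 0\le v\le\Phi(u).\tag{1.1}$$

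Here $\mathcal A$ is continuous and, for some $\lambda_i\ge0$, the map $\mathcal A+\operatorname{diag}(\lambda_i)$ is an M-function onto $\mathbb R^n$ in the sense of RHEINBOLDT. The obstacle $\Phi:\mathbb R^n_+\to\mathbb R^n_+$ is isotone and continuous along decreasing sequences, as in BENSOUSSAN-GOURSAT-LIONS.

Let $G_i(w,w')$ solve the scalar variational inequality on $[0,\Phi_i(w')]$ for the strictly increasing function
$$t\mapsto\mathcal A_i(w_1,\dots,w_{i-1},t,w_{i+1},\dots,w_n)+\lambda_i(t-w_i)-f_i .$$
By Proposition 1 of MIELLOU, $G$ is isotone in both arguments, and the solutions of (1.1) are the fixed points of $w\mapsto G(w,w)$. If $\bar w\ge0$ and $\mathcal A(\bar w)\ge f$, then $G$ preserves the box $[0,\bar w]$, which we rescale to a unit cube. The mixed algorithm relaxes with $G$ and refreshes $w'$ once every $r$ sweeps.

Taking $\mathcal A=\mathrm{Id}$, $\lambda_i=0$, $f=(1,\dots,1)$ and $\Phi\le f$ gives $G(w,w')=\Phi(w')$. The examples of § III are Q.V.I.s of this kind.

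### The general model -

We make the following hypotheses.

**(1.2)** Each unknown $i\in\{1,\dots,n\}$ has a set $\mathcal E_i$ of *links*, with $1\le|\mathcal E_i|\le\Delta$. The link $e$ reads the unknown $j(e)$. Several links may read the same unknown. The map $G_i:[0,1]^{\mathcal E_i}\to[0,1]$ is Borel and isotone.

**(1.3)** Each link has a deterministic nondecreasing *reading time* $\tau_e$, with $t-D\le\tau_e(t)\le t$ for $t\ge0$. Its *delay* is $t-\tau_e(t)$.

**(1.4)** The unknowns carry independent Poisson clocks of rates $\nu_i\in(0,1]$.

Hypothesis (1.3) is the real-time form of the delays of CHAZAN-MIRANKER, with the isotonicity that MIELLOU requires. We put
$$L=\max(D,1/\nu_1,\dots,1/\nu_n)\ge1,\qquad F_i(x)=G_i\big((x_{j(e)})_{e\in\mathcal E_i}\big).$$

**Definition 1 -** Let a Borel history $u:[-D,0]\to[0,1]^n$ be given. The *random relaxation* extends it to a left-continuous step function on $[0,\infty)$. The component $u_i$ changes only at the rings $t$ of clock $i$, where

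$$u_i(t+)=G_i^u(t):=G_i\big((u_{j(e)}(\tau_e(t)))_{e\in\mathcal E_i}\big).\tag{1.5}$$

With unit rates, the successive indices are independent and uniform, and a unit of time is on average one sweep.

The system is *on the grid* $\Gamma_m=\{0,1/m,\dots,1\}$ if the history and the $G_i$ take values in $\Gamma_m$. An isotone map given only on the grid is extended by rounding its arguments down, which makes it continuous along decreasing sequences. We write $\sigma$ for the infimum of the times after which $u$ is constantly equal to a fixed point of $F$.

### Earlier work -

The classical order arguments need a subsolution or supersolution as a start, or a unique fixed point (see BERTSEKAS-TSITSIKLIS). Random or chaotic sweeps are studied for nonexpansive maps by COMBETTES-PESQUET and by BALDAN-GURKE-KÖNIG-WITTBOLD, and for linear systems with delays by CARSON-MA.

Without delays, ARACENA-GADOULEAU-RICHARD-SALINAS construct a deterministic order of length $O(n^3)$ that stabilises every isotone Boolean system. MOSSEL bounds consensus times for a monotone rule applied to randomly sampled agents. BENAÏM-FAURE treat cooperative stochastic approximation with vanishing steps.

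Our results have a deterministic analogue, which guided them. Monotone flows have no nontrivial attracting cycle (HIRSCH), whereas time-periodic monotone systems can have stable subharmonics (TAKÁČ). Locking to a variable delay also appears in OTTO-MÜLLER-RADONS.

### A measure of stabilisation -

**Definition 2 -** Let $\overline U$ and $\underline U$ be the componentwise maximum and minimum of $u$ on $[T,T+2L]$. We set
$$\Omega(T)=\sup_\varphi\ \mathbf E\big[\varphi(\overline U)-\varphi(\underline U)\big],$$
where $\varphi$ runs over the Borel isotone functions $[0,1]^n\to[0,1]$.

**Lemma 1 -** *Assume (1.2)-(1.4).*

*a) For every $i$, $\ \mathbf E|F_i(u(T))-u_i(T)|\le4\,\Omega(T)$.*

*b) Suppose that the system is on $\Gamma_m$, that the delays have a common period $P$, and that $\Omega(T)\le1/(10nm)$ for every history on $\Gamma_m$. Then $\mathbf E\sigma\le2(T+2L+P)$.*

*Proof.* a) With probability at least $1/2$, independently of $u(T)$, clock $i$ rings in $[T+L,T+2L)$. All the readings of that relaxation are made in $[T,T+2L]$. The value written therefore lies both in $[F_i(\underline U),F_i(\overline U)]$ and in $[\underline U_i,\overline U_i]$. These intervals contain $F_i(u(T))$ and $u_i(T)$ respectively. On this event the residual is thus at most the sum of their lengths, and that sum has mean at most $2\Omega(T)$.

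b) By Markov's inequality, $\overline U\ne\underline U$ has probability at most $nm\,\Omega(T)$, and $F(u(T))\ne u(T)$ has probability at most $4nm\,\Omega(T)$. So with probability at least $1/2$, $u$ equals one fixed point throughout $[T,T+2L]$, and hence forever. Otherwise we start again at the next multiple of $P$, with the history then present. The mean number of trials is at most 2. ∎

Replacing $u$ by $1-u$ and $G_i$ by $1-G_i(1-\cdot)$ preserves the hypotheses. To bound $\Omega(T)$ it is therefore enough to bound $\mathbf E\varphi(\overline U)-\mathbf E\varphi(u(T))$ uniformly, and to double the result.

## § II - A COMPARISON PRINCIPLE AND THE CASE OF CONSTANT DELAYS

### Ascending and descending rings -

Give each unknown two independent clocks of rate $\nu_i$, with the rules

$$u_i(t+)=\begin{cases}\max(u_i(t),G_i^u(t))&\text{at an ascending ring,}\\ \min(u_i(t),G_i^u(t))&\text{at a descending ring.}\end{cases}\tag{2.1}$$

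This process has the law of (1.5). Indeed, keep the ascending rings at which $G_i^u\ge u_i$ and the descending rings at which $G^u_i<u_i$. The others do nothing. The selection is predictable, so the rings kept have compensators $\nu_it$ and no common points. By Watanabe's characterisation they form independent Poisson processes (see BRÉMAUD).

The next lemma is deterministic. It says that if the ascending rings are advanced without any of them losing sight of another, the new process dominates both the present and the near future of the old one. In each process the rings are positive, distinct and locally finite.

**Lemma 2 -** *Assume (1.2) and (1.3). Let $u$ and $v$ obey (2.1), with the same history and the same descending rings. Suppose that to each ascending ring $s$ of $u$ there corresponds an ascending ring $\tilde s\le s$ of $v$, for the same unknown, such that:*

**(2.2)** *$\tilde s=s$ or $\tilde s\ge D$;*

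**(2.3)** *if $e\in\mathcal E_i$, and $q,s$ are ascending rings of $u$ for $j(e)$ and $i$ respectively, then $q<\tau_e(s)$ implies $\tilde q<\tau_e(\tilde s)$.*

*Call $(t',t)$ admissible for $i$ if $t'=t$, or if $0\le t'\le t$ and every ascending ring $s<t$ of $u_i$ has $\tilde s<t'$. Then $v_i(t')\ge u_i(t)$ for every such pair.*

The process $v$ may have further ascending rings.

*Proof.* For $t\le0$ the claim is clear. For $t>0$ we use induction on the number of rings of $v$, for all unknowns together, strictly before $t'$.

Let $y<t'$ be a ring of $v_i$. The induction hypothesis applies to the pairs $(\tau_e(y),\tau_e(y))$, so

$$G_i^v(y)\ge G_i^u(y).\tag{2.4}$$

Moreover, for an ascending ring $s$ of $u_i$,

$$\tilde s\le y\le s\quad\Longrightarrow\quad G_i^v(y)\ge G_i^u(s).\tag{2.5}$$

For $y=s$ this is (2.4). For $y<s$, (2.2) gives $y\ge D$, hence $0\le\tau_e(y)\le\tau_e(s)$. By (2.3), an ascending ring $q<\tau_e(s)$ of $u_{j(e)}$ has $\tilde q<\tau_e(\tilde s)\le\tau_e(y)$. So $(\tau_e(y),\tau_e(s))$ is admissible for $j(e)$, and the induction hypothesis gives (2.5).

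Put $c=u_i(t)$. Suppose first that $u_i\ge c$ on $[0,t]$. Then $G_i^u\ge c$ at every descending ring of $i$ before $t$. Since $v_i(0)\ge c$, (2.4) gives $v_i(t')\ge c$.

Otherwise there is an ascending ring $s<t$ with $G_i^u(s)\ge c$ and $u_i\ge c$ on $(s,t]$. Admissibility gives $\tilde s<t'$, and (2.5) gives $v_i(\tilde s+)\ge c$. Let $y\in(\tilde s,t')$ be a descending ring of $i$. If $y\le s$, then $G_i^v(y)\ge c$ by (2.5). If $y>s$, then $G^v_i(y)\ge G_i^u(y)\ge u_i(y+)\ge c$ by (2.4). Hence $v_i(t')\ge c$. ∎

### Constant delays -

**Proposition 1 -** *Assume (1.2)-(1.4), with $\tau_e(t)=t-d_e$ for every link. For every history and every $T>0$,*
$$\Omega(T)\le60\,\Delta L^2\sqrt{n/T},\qquad \max_i\ \mathbf E|F_i(u(T))-u_i(T)|\le240\,\Delta L^2\sqrt{n/T}.$$
*On the grid $\Gamma_m$ we have $\mathbf E\sigma\le C\,m^2n^3\Delta^2L^4$, with $C$ absolute.*

We shall speed up the ascending clocks by an amount too small to be detected. Small changes of law are used in this way by CHATTERJEE to bound fluctuations from below. The obstacle here is that a uniform compression of time violates (2.3), because the delays do not shrink with it. We therefore compress only the time spent waiting for a clock, measured along the chain of readings that has waited least.

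*Proof.* Put $B=\Delta L^2\sqrt{n/T}$. We may assume $B\le1/60$. Set
$$w=\frac{T}{2\mathrm e^2\Delta L},\qquad\varepsilon=\frac{2L}{w}=\frac{4\mathrm e^2B}{\sqrt{nT}}\le\frac12 .$$

*Step 1: the change of time.* A *chain* of length $k\ge0$ from $(i,t)$ starts at $(i_0,s_0)=(i,t)$. For $1\le l\le k$ it chooses a link $e_l\in\mathcal E_{i_{l-1}}$ and an ascending ring $s_l$ of $i_l=j(e_l)$ such that
$$w_l:=s_{l-1}-d_{e_l}-s_l>0 .$$
Its *cost* is $w_1+\dots+w_k+(s_k-L)^+$. Let $W_i(t)$ be the least cost of a chain from $(i,t)$, and put
$$\rho_i(t)=t-\varepsilon W_i(t).$$

We have $0\le W_i(t)\le(t-L)^+$. On $(L,\infty)$, the function $W_i(t)-t$ is a nonincreasing left-continuous step function, determined by the ascending rings before $t$. Hence $\rho_i$ is predictable and strictly increasing, and $t/2\le\rho_i(t)\le t$. It is the identity on $[0,L]$. Afterwards it has slope $1-\varepsilon$ and upward jumps.

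For an ascending ring $s$ of $i$, put $\tilde s=\rho_i(s)$. Then (2.2) holds. If $q<s-d_e$ as in (2.3), concatenation of chains gives $W_i(s)\le W_{j(e)}(q)+s-d_e-q$. Therefore
$$\tilde s-d_e-\tilde q\ge(1-\varepsilon)(s-d_e-q)>0,$$
which is (2.3).

*Step 2: the law of the new clocks.* Let $\mu(y)=1$ for $y\le L$ and $\mu(y)=1/(1-\varepsilon)$ for $y>L$. Take further independent Poisson processes of intensities $\nu_i\mu$. The ascending rings of $v_i$ are the points $\tilde s$, together with those points of the $i$-th further process that lie outside the range $R_i$ of $\rho_i$.

We claim that these rings form independent Poisson processes of intensities $\nu_i\mu$. Let $\eta_i\ge0$ be bounded Borel functions with bounded support. Conditionally on the rings of $u$, the Laplace functional of the new rings is
$$\exp\Big(-\sum_i\sum_s\eta_i(\rho_i(s))-\sum_i\nu_i\int_{R_i^c}(1-\mathrm e^{-\eta_i})\mu\,dy\Big).$$
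The change of variable $y=\rho_i(t)$ on $R_i$ turns this into $M\exp\big(-\sum_i\nu_i\int_0^\infty(1-\mathrm e^{-\eta_i})\mu\,dy\big)$, where
$$M=\exp\Big(-\sum_i\sum_s\eta_i(\rho_i(s))+\sum_i\nu_i\int_0^\infty\big(1-\mathrm e^{-\eta_i(\rho_i(t))}\big)dt\Big).$$
Since the $\rho_i$ are predictable, $M$ is the final value of a bounded exponential martingale. So $\mathbf EM=1$, and the claim follows. The construction is independent of the descending rings.

Put $\mu_1=1/(1-\varepsilon)$. On $[0,T]$, the relative entropy of the old clocks with respect to the new ones is at most $nT(\mu_1-1-\log\mu_1)\le2nT\varepsilon^2$. The vectors $u(T)$ and $v(T)$ are the same function of their respective clocks. Pinsker's inequality gives

$$\mathbf E\varphi(v(T))-\mathbf E\varphi(u(T))\le\varepsilon\sqrt{nT}=4\mathrm e^2B.\tag{2.6}$$

*Step 3: the lead obtained.* Suppose that $W_i(T+2L)<w$. The length $k'$ of a cheapest chain then satisfies $T+2L\le w+(k'+1)L$. As $w\le T/2$, we get $k'\ge k:=\lceil T/(2L)\rceil$. The first $k$ steps form a chain with $w_1+\dots+w_k\le w$.

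There are at most $\Delta^k$ choices of links. The rings of a chain are distinct and the rates are at most 1. So the mean number of such chains is at most
$$\frac{(\Delta w)^k}{k!}\le\Big(\frac{\mathrm e\Delta w}{k}\Big)^k\le \mathrm e^{-k}.$$
Hence $\rho_i(T+2L)\le T$ for all $i$, outside an event of probability at most $n\mathrm e^{-T/(2L)}\le2nL/T\le2B^2$.

When these inequalities hold, $(T,t)$ is admissible for every unknown and every $t\in[T,T+2L]$. Lemma 2 then gives $v(T)\ge\overline U$. With (2.6),
$$\mathbf E\varphi(\overline U)-\mathbf E\varphi(u(T))\le4\mathrm e^2B+2B^2\le30B .$$
Thus $\Omega(T)\le60B$. Lemma 1, with $P=1$, gives the other assertions. ∎

## § III - PERIODIC DELAYS: convergence; an exponential slowdown; the frozen obstacle

**Proposition 2 -** *Assume (1.2)-(1.4), and $\tau_e(t+P)=\tau_e(t)+P$ for all $e$ and $t$. Put $\nu=\sum_i\nu_i$. For every history and every $T>0$,*
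$$\Omega(T)\le10\Big\lceil\frac{2L}P\Big\rceil\frac{\mathrm e^{\nu(D+P)/2}}{\sqrt{\nu T}} .$$

*Proof.* We may assume $\nu T\ge4$. Let $S_1<S_2<\dots$ be all the ascending rings, and $S_0=0$. The gaps $\xi_h=S_h-S_{h-1}$ are independent exponentials of rate $\nu$. They are independent of the labels of these rings and of the descending rings.

Suppose that $\xi_h>D+P$. Define $v^h$ by shortening this gap by $P$, so that $\tilde s=s$ for $s<S_h$ and $\tilde s=s-P$ for $s\ge S_h$. Then (2.2) holds. We check (2.3).

- If both rings are moved, it follows from periodicity.
- If only $s$ is moved, then $\tilde q\le S_{h-1}<\tilde s-D\le\tau_e(\tilde s)$.
- If $s$ is not moved, then no $q<\tau_e(s)$ is moved.

For a path $u$, put $\Psi_l(u)=\varphi(\max_{[T,T+lP]}u)$. Let $N=\lfloor\nu T/2\rfloor\ge\nu T/4$. If $h\le N$ and $S_N\le T$, the pair $(\max(T,t-P),t)$ is admissible for every $t\ge T$. Lemma 2 then gives $\Psi_l(v^h)\ge\Psi_{l+1}(u)$.

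By lack of memory, the law of $v^h$ given $\xi_h>D+P$ is the law of $u$ given $\xi_h>D$. Put $p=\mathrm e^{-\nu(D+P)}$, $p'=\mathrm e^{-\nu D}$ and
$$V=\frac{\#\{h\le N:\xi_h>D+P\}}{Np},\qquad V'=\frac{\#\{h\le N:\xi_h>D\}}{Np'} .$$
Averaging over $h\le N$, we obtain
$$\mathbf E\big[V\,\mathbf 1_{S_N\le T}\,\Psi_{l+1}(u)\big]\le\mathbf E\big[V'\,\Psi_l(u)\big].$$

Both $V$ and $V'$ have mean 1 and variance at most $1/(Np)$. By Chebyshev's inequality, $\mathbf P(S_N>T)\le2/(\nu T)$. Therefore
$$\mathbf E\Psi_{l+1}(u)-\mathbf E\Psi_l(u)\le\frac2{\sqrt{Np}}+\frac2{\nu T}\le\frac5{\sqrt{p\nu T}} .$$
Sum over $0\le l<\lceil2L/P\rceil$ and double. ∎

### Which periodic delays are harmless -

We return to the form of the mixed algorithm, with unit rates and one reading time $\tau$ satisfying (1.3):

$$u_i(t+)=G_i\big(u(t),u(\tau(t))\big).\tag{3.1}$$

Let $\mathcal T_\tau(n,m)$ be the largest value of $\mathbf E\sigma$ over all isotone $G$ on $\Gamma_m$ and all initial vectors, that is, all constant histories.

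**Proposition 3 -** *Let the delay $k(t)=t-\tau(t)$ be periodic.*

*a) If $k$ is a constant $d$, then $\mathcal T_\tau(n,m)\le C\,m^2n^5(1+d)^4$, with $C$ absolute.*

*b) If $k$ is not constant, there are $c,c'>0$, depending on $\tau$, such that for all large $n$*
$$\mathrm e^{cn}\le\mathcal T_\tau(n,1)\le \mathrm e^{c'n}.$$
*The lower bound holds for a Q.V.I. with $\mathcal A=\mathrm{Id}$.*

*Proof.* Part a) is Proposition 1 with $\Delta=2n$. The upper bound in b) follows from Proposition 2 and Lemma 1.

For the lower bound we build an oscillator that corrects its own timing wherever the delay decreases.

*The map.* Let $P$ be the period, and extend $k$ periodically to $\mathbb R$. Choose $t_1\in[-P,0)$ and $t_2\in(t_1,t_1+P)$ with $k_1:=k(t_1)>k_2:=k(t_2)$. Choose a multiple $H\ge P+D+1$ of $P$ so large that

$$\mathrm e^{-H+k_2}<\theta:=\mathrm e^{-H+(k_1+k_2)/2}<(1-\mathrm e^{-H})\,\mathrm e^{-H+k_1}.\tag{3.2}$$

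Note that $\theta<1/2$. For $j\in\mathbb Z$ put
$$a_j=t_1+jH,\qquad b_j=t_2+jH,\qquad a'_j=\tau(a_j)=a_j-k_1,\qquad b'_j=\tau(b_j)=b_j-k_2 .$$

Form four groups of $N=\lfloor n/4\rfloor$ unknowns, indexed modulo 4. The remaining unknowns are kept at 0. Let $x_g$ be the proportion of ones in group $g$. Take $G(w,w')=\Phi(w')$, where for $i$ in group $g$
$$\Phi_i=\begin{cases}1&\text{if }x_{g-1}\ge1-\theta,\\ 0&\text{if }x_{g-1}\le\theta,\\ \mathbf 1_{x_g\ge1/2}&\text{otherwise.}\end{cases}$$
This map is isotone. At a fixed point, the four groups are all 0 or all 1.

A relaxation is *regular* if it complies with the following rule, for every $j$: during $[b_j,a_{j+2}]$, group $j$ writes 1 and group $j+2$ writes 0.

Extend the clocks to negative times, and let the rings there write fixed values that comply with the rule. Take the resulting state at time 0 as the initial vector. It is independent of the later clocks. Since the actual history is constant, a relaxation at $t\ge0$ reads the state at time $\max(\tau(t),0)$.

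*The good events.* Let $A_j$ be the event that, in each of the groups $j$ and $j+2$:

1. more than $\theta N$ members ring in $[b_{j-2},a_j)$ and do not ring in $[a_j,a'_{j+1})$;
2. fewer than $\theta N$ members fail to ring in $[b_j,b'_{j+1})$;
3. more than $N/2$ members ring in $[b_j,a_{j+1})$.

The interval in 3 has length at least 1. By this fact, (3.2) and Hoeffding's inequality, $\mathbf P(A_j^c)\le6\mathrm e^{-c_1N}$, where $c_1>0$ does not depend on $j$ or $N$.

Suppose that $A_j$ holds and that all relaxations before time $s$ are regular. Looking at the last ring of each member before $s$, we find that both $y=x_j(s)$ and $y=1-x_{j+2}(s)$ satisfy

$$\begin{cases}y<1-\theta&\text{if }s\in[a_j,a'_{j+1}],\\ y>1-\theta&\text{if }s\in[b'_{j+1},a_{j+2}],\\ y>1/2&\text{if }s\in[a_{j+1},a_{j+2}].\end{cases}\tag{3.3}$$

*Propagation.* Assume $A_j$ for $-2\le j\le J+1$. We show by induction on the rings that all relaxations in $[0,a_J]$ are regular.

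Consider one of group $j$ at a time $t\in[b_j,a_{j+2}]$ with $t\ge0$. Then $j+2\ge1$, so $a'_{j+2}\ge0$. The state is therefore read at some $s\in[b'_j,a'_{j+2}]$ with $s\le t$.

- If $s\le a_{j+1}$, the second line of (3.3), at index $j-1$, gives $x_{j-1}(s)>1-\theta$.
- If $s\ge a_{j+1}$, the first line at index $j+1$ gives $x_{j-1}(s)>\theta$. The third line at index $j$ gives $x_j(s)>1/2$.

In both cases the value written is 1. The argument for group $j+2$ is the same with 0 and 1 exchanged.

By the third line of (3.3), at each time of $[0,a_J]$ one group has a majority of ones and another has a majority of zeros. No fixed point is visited. For $J=\lceil \mathrm e^{c_1N/2}\rceil$, this happens with probability at least $1-6(J+4)\mathrm e^{-c_1N}$, which tends to 1. Some deterministic initial vector does at least as well as the random one. ∎

### The frozen obstacle -

The schedule of the mixed algorithm is, in real time, $\tau_r(t)=r\lfloor t/r\rfloor$. On average, $nr$ relaxations separate two refreshes of the obstacle.

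**Proposition 4 -** *For all $n\ge6$ and $r>0$, with $C$ absolute,*
$$r\Big(\tfrac13\mathrm e^{\lfloor n/6\rfloor r}-n-1\Big)\le\mathcal T_{\tau_r}(n,n)\le C\,n^5\mathrm e^{2nr}.$$
*The lower bound holds for a Q.V.I. with $\mathcal A=\mathrm{Id}$. In particular, for $r=r(n)$, this worst time is polynomially bounded if and only if $nr=O(\log n)$.*

By contrast, the constant delay $r$, which is larger at every instant, gives $O(n^7(1+r)^4)$ by Proposition 3 a).

*Proof.* Apply Proposition 2 with $D=r$, $L=\max(r,1)$ and $P=r\lceil1/(nr)\rceil$. Then $L/P\le n$ and $P\le r+1/n$. So $\Omega(T)\le33\,\mathrm e^{nr}\sqrt{n/T}$, and Lemma 1 gives the upper bound.

For the lower bound, call the levels $0,\dots,n$. Form six groups of $N=\lfloor n/6\rfloor$ unknowns, and keep the others at 0. *Round* $j$ is the interval $[(j-1)r,jr)$. Write $j=bn+l$ with $1\le l\le n$, and call $b$ the *phase*. In this phase, group $g$ is at *stage* $b-g \bmod 6$.

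The following table defines a vector $z^j$, constant on each group, and a set $Z_j$ of states.

| stage of the group | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| value of $z^j$ | $l$ | $n$ | $n$ | $n-l$ | $0$ | $0$ |
| condition for $Z_j$ | $\max=l$ | $\max=n$ | all $=n$ | $\min=n-l$ | $\min=0$ | all $=0$ |

Suppose that $x\in Z_j$, $y\in Z_{j'}$ and $x\le y$. Let $\delta=b'-b \bmod 6$. The group at stage 2 for $x$ must be identically $n$ in $y$, which excludes $\delta=1,2,3$. The group at stage 5 for $y$ must be identically 0 in $x$, which excludes $\delta=4,5$. So $\delta=0$, and stages 0 and 3 give $l\le l'$ and $l\ge l'$. Hence $j\equiv j' \bmod 6n$.

It follows that the isotone map
$$\Phi(y)=\sup\{z^{j+1}:\ x\le y\text{ for some }x\in Z_j\},\qquad\sup\emptyset=0,$$
equals $z^{j+1}$ on $Z_j$. Take $G(w,w')=\Phi(w')$, and start from $z^0\in Z_0$.

Call a phase *good* if:

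- in each of its rounds, some member of the group at stage 0 rings, and so does some member of the group at stage 3;
- every member of the groups at stages 1 and 4 rings during the phase.

These events are independent. Each fails with probability at most $2n\mathrm e^{-Nr}+2N\mathrm e^{-nr}\le3n\mathrm e^{-Nr}$.

While the phases are good, $u(jr)\in Z_j$ by induction. Indeed, round $j$ writes the values $z^j$. The first condition moves the maximum at stage 0 and the minimum at stage 3 by one level. The second condition, or the choice of $z^0$, makes the groups entering stages 2 and 5 constant. The other requirements of the table are preserved.

The sets $Z_{j-1}$ and $Z_j$ are disjoint, so $u$ moves in every such round. If the first $K$ phases are good, then $\sigma\ge(Kn-1)r$. The mean number of good phases before the first failure is at least $\mathrm e^{Nr}/(3n)-1$. This gives the lower bound. ∎

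## § IV - APERIODIC DELAYS: a residual that does not vanish

**Proposition 5 -** *There exist an isotone map $G:[0,1]^3\times[0,1]^3\to[0,1]^3$, continuous along decreasing sequences, and reading times $\tau_0,\tau_1$ satisfying (1.3) with $D=3$, with the following property. Let*
$$u_i(t+)=G_i\big(u(\tau_0(t)),u(\tau_1(t))\big),$$
*with unit rates and initial vector $(0,1,1)$. Then almost surely*
$$\liminf_{T\to\infty}\frac1T\int_0^T|F_3(u(t))-u_3(t)|\,dt>0 .$$

*Proof.* We build two counters that use the delays to keep time.

Let $c_0,c_1,\dots$ be independent fair bits, independent of the clocks. For $b\ge1$, *block* $b$ is the interval $[3(b-1),3b)$. In this block put
$$\tau_{c_b}(t)=3(b-1),\qquad\tau_{1-c_b}(t)=t .$$
Both functions satisfy (1.3).

For $c\in\{0,1\}$ and $\ell\in\mathbb N$, let $\psi_c(\ell)=\ell+\mathbf 1_{c_\ell=c}$. These maps are nondecreasing. A *counter* $N$ starts at 0 and, at each of its rings, takes the value
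$$\max\big(\psi_0(N(\tau_0(t))),\ \psi_1(N(\tau_1(t)))\big).$$

We encode two counters as $u_1=1-2^{-N}$ and $u_2=2^{-N'}$. In either encoding $\psi_c$ becomes a nondecreasing function, which we extend continuously to $[0,1]$ by linear interpolation. This defines continuous isotone maps $G_1$ (a maximum) and $G_2$ (a minimum). Finally, let $G_3(w,w')=1$ if
$$\max(w_1,w'_1)+\min(w_2,w'_2)\ge1,$$
and $G_3=0$ otherwise.

One of the two readings is always current, so the counters never decrease. Hence $G^u_3(t)=F_3(u(t))=\mathbf 1_{N(t)\ge N'(t)}$.

In block $b$, the first ring of a counter raises it by one. A later ring, at level $\ell$, raises it by one if $c_\ell\ne c_b$, and leaves it unchanged otherwise. By induction, $N_b:=N(3b)\le b$: a counter that enters block $b$ below level $b$ cannot pass that level. In particular, $N_b$ is determined by $c_0,\dots,c_b$ and the rings before time $3b$.

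Consider the lag $Y_b=b-N_b\ge0$. It increases, by one, only if the counter is silent in block $b$. This has probability $\mathrm e^{-3}$.

If $Y_{b-1}\ge1$, the lag decreases whenever the counter rings at least twice and $c_b\ne c_{N_{b-1}+1}$. Here $N_{b-1}+1\le b-1$, while $c_b$ is independent of the past. This event therefore has conditional probability $q=(1-4\mathrm e^{-3})/2$.

The decreases cannot outnumber the increases. By the strong law for bounded martingale differences, the blocks with $Y_{b-1}\ge1$ almost surely have upper density at most $\mathrm e^{-3}/q<1/8$. The same holds for $N'$. So the blocks that begin with $N=N'$ have lower density at least $3/4$.

Divide such a block into three unit intervals. With a fixed probability $p>0$, independently of the past, all of the following occur:

- clock 1 is silent throughout;
- clock 2 is silent in the first interval and rings in the second;
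- clock 3 rings in the first interval and is silent afterwards.

Then $u_3=1$ and $F_3(u)=0$ throughout the third interval. By the strong law again, the lower limit in the statement is almost surely at least $p/4$. By Fubini's theorem, this holds for almost every fixed sequence $(c_b)$. We choose one such sequence. ∎

### Remarks -

- The exponent $1/2$ in Propositions 1 and 2 cannot be improved. In the last example take $\tau_0(t)=\tau_1(t)=t$. The counters become independent Poisson processes, which are equal at time $T-3$ with probability of order $T^{-1/2}$. The residual at $T$ is then 1 with conditional probability at least $p$. We do not claim that the powers of $n$, $m$, $\Delta$ and $L$ are optimal.

- If $F$ is continuous, compactness turns Propositions 1 and 2 into convergence in probability to the set of fixed points. They do not select the maximal solution, and off a finite grid they do not assert that the trajectory converges.

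- The economy of the mixed algorithm can be kept without its slowdown. Store the components of the obstacle, truncated to the box, as $n$ further unknowns, each refreshed by its own clock of rate $1/r\le1$. The mean cost of obstacle evaluations per unit time is unchanged. The enlarged system is isotone, so Proposition 1 applies, even with constant transmission delays up to $D$, with $L=\max(r,D)$. The exponential time in Proposition 4 comes from refreshing all the components together.

- Our proofs concern point relaxation, Poisson clocks and delays in real time. They do not cover delays counted in numbers of relaxations. We do not know whether the map of Proposition 5 can be taken continuous.

## BIBLIOGRAPHY

ARACENA, J.; GADOULEAU, M.; RICHARD, A.; SALINAS, L.
Fixing monotone Boolean networks asynchronously.
*Inform. and Comput., 274, (2020), 104540.*

BALDAN, P.; GURKE, S.; KÖNIG, B.; WITTBOLD, F.
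Computing fixpoints of learned functions: chaotic iteration and simple stochastic games.
*arXiv:2601.16142, (2026).*

BENAÏM, M.; FAURE, M.
Stochastic approximation, cooperative dynamics and supermodular games.
*Ann. Appl. Probab., 22, (2012).*

BENSOUSSAN, A.; GOURSAT, M.; LIONS, J.L.
*C.R. Acad. Sci. Paris, Sér. A, (1973), 1279.*

BERTSEKAS, D.P.; TSITSIKLIS, J.N.
Parallel and distributed computation: numerical methods.
*Prentice-Hall, (1989).*

BRÉMAUD, P.
Point processes and queues: martingale dynamics.
*Springer, (1981).*

CARSON, E.; MA, Y.
Asynchronous Jacobi and randomized Gauss-Seidel methods in shared and distributed memory: a unified convergence-rate analysis.
*arXiv:2609.15605, (2026).*

CHATTERJEE, S.
A general method for lower bounds on fluctuations of random variables.
*Ann. Probab., 47, (2019).*

CHAZAN, D.; MIRANKER, W.
Chaotic relaxation.
*Linear Algebra Appl., 2, (1969), 199-222.*

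COMBETTES, P.L.; PESQUET, J.-C.
Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping.
*SIAM J. Optim., 25, (2015).*

HIRSCH, M.W.
Stability and convergence in strongly monotone dynamical systems.
*J. Reine Angew. Math., 383, (1988).*

MIELLOU, J.C.
A mixt relaxation algorithm applied to quasi-variationnal inequations.
*7th IFIP Conference on Optimization Techniques, Nice, (1975).*

MOSSEL, E.
Consensus times for monotone aggregation dynamics.
*arXiv:2609.04468, (2026).*

OTTO, A.; MÜLLER, D.; RADONS, G.
Universal dichotomy for dynamical systems with variable delay.
*Phys. Rev. Lett., 118, (2017).*

RHEINBOLDT, W.C.
*J. Math. Anal. Appl., 32, (1970), 274-307.*

TAKÁČ, P.
Linearly stable subharmonic orbits in strongly monotone time-periodic dynamical systems.
*Proc. Amer. Math. Soc., 115, (1992).*
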